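\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\floatname{algorithm}{Procedure}

\newcommand{\A}{\mathcal A}
\newcommand{\FR}{\mathsf F}
\newcommand{\NR}{\mathsf S}
\newcommand{\R}{\mathsf R}
\newcommand{\DGD}{\mathsf{DG\_D}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Solving Decomposition Games Exactly When Links and Scenarios Are Few}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The decomposition game of Liu and Wei groups software requirements into
components by comparing their links: the constraints they obey, the
requirements they depend on and the scenarios they derive from. We ask:
{\em Is the game still hard when each requirement has only a few links?}
Fix the numerical constants of the model and a bound on the number of links of
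a functional requirement. We show that a solution containing a coalition of
maximum utility can be computed exactly in time $2^{O(s^2\log s)}n^{O(1)}$,
where $s$ is the number of scenarios and $n$ is the input size. Constraints and
coalitions may be arbitrarily large, and the tradeoff matrix is arbitrary. If
the penalty for irrelevance is at least the weight given to constraints, then
maximising utility is NP-hard once either links or scenarios are unbounded, and
is W[1]-hard in the number of links. Our method also finds an optimal
quasi-clique in polynomial time, for every fixed density parameter, in graphs
that exclude a fixed induced star.
\end{abstract}

\section{Introduction}
A game-theoretic model can guide a design only if its equilibria can be
computed. In the {\em decomposition game} (DG) of Liu and Wei \cite{LW}, the
players are the functional requirements and the quality scenarios of a software
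system. Related requirements gain from being together, unrelated ones pay a
fixed penalty, and scenarios enhance or obstruct one another. A {\em solution}
is a partition in which no coalitions wish to merge and no subgroup wishes to
break away. Liu and Wei state that reaching a given utility is NP-hard. They
therefore relax the concept, allowing only groups of at most $k$ players to
break away, and solve the relaxation by inspecting $O(n^k)$ groups.

Their reduction places every requirement under a number of constraints that
grows with the instance. Their case study, in contrast, has sixty requirements
and only seven constraints. One would expect a constraint such as the choice of
a database to touch ever more requirements as a system grows, while a single
requirement continues to mention only a few things. Call these things its
{\em links}. This suggests a question that does not seem to have been asked:
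{\em Is the game still hard when each requirement has only a few links?} Two
features of the model make the answer unclear.

\paragraph{(1). Popular links.} One link may be held by any number of
requirements. So the graph of relevant pairs may be dense, and the best
coalition may be very large.

\paragraph{(2). Finite penalties.} The best coalition may contain many
irrelevant pairs. Large gains and penalties can then cancel almost exactly, so
that membership is decided by rare links, whose pattern is unrestricted.
Approximation schemes for dense problems do not see such small effects.

\paragraph*{\bf Our contribution.} Throughout, the constants
$\alpha,\beta,\gamma,\lambda$ of the model are fixed rationals. Suppose that
all but $s$ requirements are functional and have at most $\Delta$ links. For
fixed $\Delta$, we compute an unrelaxed solution, whose first coalition has
maximum utility, in deterministic time $2^{O(s^2\log s)}n^{O(1)}$
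(Thm.~\ref{thm:main}).

The reason is that the cancellations in (2) cannot affect many players at once.
A large optimal coalition lies within the holders of a bounded number of links.
If many of these holders were nearly indifferent about membership, then many of
them would share a link and would gain by changing sides together. This bounds
the number of near-ties at every scale, which lets us halve the distance to the
optimum by a constant number of guesses (Thm.~\ref{thm:list}).

For $\lambda\le-\gamma$ we show that maximising utility needs both
restrictions. With five links and unboundedly many scenarios the problem is
NP-hard, and time $2^{o(s^2)}n^{O(1)}$ would give a subexponential algorithm
for bisecting cubic graphs (Thm.~\ref{thm:scenarios}). With no scenarios it is
NP-hard, and W[1]-hard in $\Delta$ (Thm.~\ref{thm:links}).

The method applies outside software design. The {\em optimal quasi-clique}
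problem of graph mining \cite{TBGGT} is NP-hard \cite{KoSi}. For every fixed
density parameter we solve it in polynomial time on graphs that exclude a fixed
induced star, such as claw-free graphs and unit disk graphs
(Thm.~\ref{thm:quasi}).

\paragraph*{\bf Paper organisation.} Section~\ref{sec:game} recalls the game
and defines links. Section~\ref{sec:rich} develops the halving procedure.
Section~\ref{sec:solve} uses it to solve the game, and Section~\ref{sec:hard}
proves the lower bounds. Section~\ref{sec:case} treats quasi-cliques.
Section~\ref{sec:related} discusses related work and Section~\ref{sec:end}
concludes.

\section{Decomposition Games with Few Links}\label{sec:game}
\subsection{Requirements and Utility}
We recall the model of \cite{LW}. An {\em attribute primitive} $\A$ has a set
$\R=\FR\cup\NR$ of requirements, divided into functional requirements $\FR$ and
scenarios $\NR$. It also has a family of subsets of $\R$ called
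{\em constraints}, a dependency order $\preceq$ on $\FR$, a partition of $\NR$
into {\em general scenarios}, and a derivation relation
${\hookrightarrow}\subseteq\NR\times\FR$. Write $c(r)$ for the set of
constraints containing $r$ and $g(q)$ for the general scenario of $q$, and put
\[
f(r)=\{r'\mid r\preceq r'\},\qquad d(q)=\{r\mid q\hookrightarrow r\},\qquad
d^{-1}(r)=\{q\mid q\hookrightarrow r\}.
\]
Let $J(A,B)=|A\cap B|/|A\cup B|$, with $J(\varnothing,\varnothing)=0$. Fix
rationals $\alpha,\beta,\gamma>0$ with sum $1$, and a rational penalty
$\lambda=-\Lambda<0$. Hidden constants may depend on these four numbers.

\begin{definition}[Relevance]
For distinct $r,r'\in\FR$ and distinct $q,q'\in\NR$, the symmetric
{\em relevance index} $\sigma$ of a relevant pair is
\begin{align*}
\sigma(r,r')&=\alpha J(d^{-1}(r),d^{-1}(r'))+\beta J(f(r),f(r'))
               +\gamma J(c(r),c(r')),\\
\sigma(r,q)&=\beta J(f(r),d(q))+\gamma J(c(r),c(q)),\\
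\sigma(q,q')&=\beta J(d(q),d(q'))+\gamma J(c(q),c(q')).
\end{align*}
A pair is {\em relevant} if its expression is positive or it lies within one
general scenario. Every other pair has $\sigma=\lambda$.
\end{definition}
We write $\sigma(X)$ for the sum of $\sigma$ over the unordered pairs in $X$,
and $\rho(r,X)=\sum_{r'\in X\setminus\{r\}}\sigma(r,r')$. The input also
contains a {\em tradeoff matrix} $T$, indexed by general scenarios, with
entries in $\{-1,0,1\}$ and zero diagonal.

\begin{definition}[Utility]
For scenarios $q\ne q'$ in a coalition $D\subseteq\R$, the {\em effect factor}
$\varepsilon(q,q',D)$ equals $\rho(q,D)$, $0$ or $-|\rho(q,D)|$ according as
$T(g(q),g(q'))$ is $1$, $0$ or $-1$. The {\em utility} $\nu(D)$ is the sum of
these factors over the ordered pairs of scenarios in $D$, plus the sum of
$\sigma$ over the unordered pairs in $D$ that meet $\FR$.
\end{definition}

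\subsection{Solutions and Links}
\begin{definition}[Solution]
A partition $(D_1,\dots,D_k)$ of $\R$ is a {\em solution} if it is
{\em cohesive}, meaning that $\nu(C)<\nu(D_i)$ whenever
$\varnothing\ne C\subsetneq D_i$, and {\em expansion-free}, meaning that
$\nu(D_i\cup D_j)\le\max\{\nu(D_i),\nu(D_j)\}$ for $i\ne j$.
\end{definition}
The definition printed in \cite{LW} makes the last inequality strict. We use
the weak form, which is the one that their merging algorithm guarantees.

A {\em top coalition} of $R'\subseteq\R$ is a smallest one among the nonempty
subsets of $R'$ of maximum utility. As in \cite{LW}, repeatedly removing a top
coalition gives a solution. Cohesion follows from minimality, and
$\nu(D_i\cup D_j)\le\nu(D_i)$ for $i<j$ follows from maximality. The problem
$\DGD$ of \cite{LW} asks whether some solution has a coalition whose utility
reaches a given positive threshold. It thus asks whether $\max_D\nu(D)$ reaches
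the threshold.

\begin{definition}[Link]
The {\em links} of $r\in\FR$ are the elements of the disjoint union of
$d^{-1}(r)$, $f(r)$ and $c(r)$. A requirement is {\em $\Delta$-plain} if it is
functional and has at most $\Delta$ links.
\end{definition}
Note that $r$ is one of its own links. Two functional requirements are relevant
exactly when they share a link. If they are relevant and $\Delta$-plain, then
\begin{equation}\label{eq:gap}
\min\{\alpha,\beta,\gamma\}/(2\Delta)\ \le\ \sigma(r,r')\ \le\ 1 .
\end{equation}

\begin{example}
Let the functional requirements be the edges of a graph, and let each vertex
impose a constraint on its incident edges. Every requirement is $3$-plain. A
vertex of degree $N$ gives a coalition of size $N$ all of whose nonempty
subsets are cohesive. So we cannot hope to enumerate the cohesive coalitions.
\end{example}

\section{Optimal Sets for Rich Weights}\label{sec:rich}
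In this section $w$ is a symmetric rational matrix indexed by a set $V$, with
zero diagonal and entries in $[-1,1]$. For $X\subseteq V$, let $w(X)$ be the
sum of $w$ over the unordered pairs in $X$. The {\em field} of $X$ at $v\in V$
is $\varphi_v(X)=\sum_{u\in X}w_{uv}$. If $S$ lies wholly outside or wholly
inside $X$, then
\begin{equation}\label{eq:flip}
w(X\sd S)-w(X)=\pm\sum_{v\in S}\varphi_v(X)+w(S),
\end{equation}
with the sign $+$ in the first case and $-$ in the second. The term $w(S)$ has
the same sign in both cases.

\subsection{Richness and Near-Ties}
\begin{definition}[Richness]
Let $0<\delta\le1$ be rational. We call $w$ {\em $\delta$-rich} if every
$U\subseteq V$ with $|U|\ge1/\delta$ has a nonempty subset $S$ with
$w(S)\ge\delta|U||S|$.
\end{definition}

\begin{lemma}\label{lem:rich}
Let $G$ be a graph on $V$ with $w\ge\mu$ on all its edges, where $0<\mu\le1$.
\begin{enumerate}
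\item[(a)] If $V$ is a union of $m$ cliques, then $w$ is $\mu/(4m)$-rich.
\item[(b)] If $G$ has independence number at most $m$, then $w$ is
$(\mu/8)^m$-rich.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $|U|\ge4m/\mu$, then $U$ contains a clique $S$ with $|S|\ge|U|/m\ge4$.
Hence $w(S)\ge\mu|S|^2/4\ge\mu|U||S|/(4m)$.

(b) Let $\epsilon=\mu/8$ and $|U|\ge\epsilon^{-m}$. Start with $S=U$. While
some $v\in S$ has at least $\epsilon|S|$ non-neighbours in $S\setminus\{v\}$,
replace $S$ by these non-neighbours. The chosen vertices, together with any
remaining vertex, are independent. So there are at most $m-1$ steps, and
finally $|S|\ge\epsilon^{m-1}|U|\ge8$. Each $v\in S$ then has
$\varphi_v(S)\ge\mu(|S|-1)-2\epsilon|S|\ge2\epsilon|S|$. Thus
$w(S)\ge\epsilon|S|^2\ge\epsilon^m|U||S|$. \qed
\end{proof}

Scenarios make the utility non-quadratic. To absorb their influence we use a
tolerant form of optimality.

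\begin{definition}[$L$-optimality]
For an integer $L\ge1$, a set $X\subseteq V$ is {\em $L$-optimal} if
$w(Y)\le w(X)+L|X\sd Y|$ for all $Y\subseteq V$.
\end{definition}
Applying \eqref{eq:flip} to single vertices, an $L$-optimal set $X$ satisfies
\begin{equation}\label{eq:sign}
\varphi_v(X)>L\ \Rightarrow\ v\in X,\qquad\quad
\varphi_v(X)<-L\ \Rightarrow\ v\notin X .
\end{equation}
For the rest of the section, $w$ is $\delta$-rich and $\kappa=4/\delta$.

\begin{lemma}[Few near-ties]\label{lem:ties}
If $X$ is $L$-optimal and $\tau\ge L$, then at most $\kappa\tau$ vertices $v$
have $|\varphi_v(X)|\le\tau$.
\end{lemma}
\begin{proof}
Otherwise there is a set $U$ of more than $2\tau/\delta$ such vertices, all
inside or all outside $X$. Take $S\subseteq U$ as in the definition of
richness. By \eqref{eq:flip},
\[
w(X\sd S)-w(X)\ge(\delta|U|-\tau)|S|>\tau|S|\ge L|S|,
\]
which contradicts $L$-optimality. \qed
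\end{proof}

\subsection{The Halving Procedure}
The next lemma says that fields can be guessed approximately from a short list.
It is a form of the low-rank approximation of Frieze and Kannan \cite{FK}. We
include a proof that is deterministic and uses rational arithmetic. Vector
norms are Euclidean; $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and
Frobenius norms.

\begin{lemma}\label{lem:net}
Let $W$ be a rational $u\times u$ matrix with entries in $[-1,1]$, and let
$0<\epsilon<1$ be rational. One can compute $2^{\poly(1/\epsilon)}$ vectors, in
polynomial time each, such that for every $\xi\in\{0,1\}^u$ one of these
vectors $p$ has $\|W\xi-p\|^2\le\epsilon^2u^3$.
\end{lemma}
\begin{proof}
Let $\theta=(\epsilon/2)^4$ and $B_0=W$. As long as $B_{i-1}$ has a column
$b_i$ with $\|B_{i-1}^\top b_i\|^2>\theta u^3$, put
\[
z_i=B_{i-1}^\top b_i/\|b_i\|^2,\qquad B_i=B_{i-1}-b_iz_i^\top .
\]
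This projects each column orthogonally to $b_i$. Hence $\|b_i\|^2\le u$ and
$\|B_i\|_F\le u$ throughout. Step $i$ lowers the squared Frobenius norm by
$\|B_{i-1}^\top b_i\|^2/\|b_i\|^2>\theta u^2$, so the process stops after
$k\le1/\theta$ steps. It is Gram--Schmidt orthogonalisation, so all numbers
have polynomial length.

At the end $\|B_k\|_2^4\le\|B_k^\top B_k\|_F^2\le\theta u^4$. Thus
\[
W\xi=B_k\xi+\sum_{i\le k}(z_i^\top\xi)\,b_i,\qquad
\|B_k\xi\|\le\epsilon u^{3/2}/2 .
\]
The choice of $b_i$ implies $\|b_i\|^2>\theta u$, and therefore
$|z_i^\top\xi|\le\|B_{i-1}\xi\|/\|b_i\|\le u/\sqrt\theta$. Output all sums
$\sum_i t_ib_i$ in which each $t_i$ is an integer multiple of $\epsilon\theta u$
with $|t_i|\le2u/\sqrt\theta$. Rounding each $z_i^\top\xi$ to the nearest such
multiple adds an error of at most
$k(\epsilon\theta u/2)\sqrt u\le\epsilon u^{3/2}/2$. \qed
\end{proof}

For $Y\subseteq V$ and $r>0$ define
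\[
P(Y,r)=\{v\mid\varphi_v(Y)>2r\},\qquad U(Y,r)=\{v\mid|\varphi_v(Y)|\le2r\}.
\]
Call these sets $P$ and $U$. The operation $\mathsf{Halve}(Y,r)$ applies
Lemma~\ref{lem:net} to the restriction $W$ of $w$ to $U$, with
$\epsilon=1/(42\kappa^3)$. For each resulting vector $p$ it returns the set
\[
Z_p=P\cup\{v\in U\mid\varphi_v(P)+p_v>0\}.
\]
If $U$ is empty, it returns just $P$.

\begin{lemma}[Halving]\label{lem:halve}
Let $X$ be $L$-optimal, $r\ge4\kappa L$ and $|X\sd Y|\le r$. Then
\begin{enumerate}
\item[(a)] $P\subseteq X\subseteq P\cup U$ and $|U|\le3\kappa r$;
\item[(b)] $\mathsf{Halve}(Y,r)$ returns a set $Z$ with $|X\sd Z|\le r/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $v$ has $|\varphi_v(X)-\varphi_v(Y)|\le r$. As $r\ge L$, the inclusions
follow from \eqref{eq:sign}. Each $v\in U$ has $|\varphi_v(X)|\le3r$, so
Lemma~\ref{lem:ties} bounds $|U|$.

For (b), let $\xi$ be the indicator vector of $X\cap U$. By (a),
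$\varphi_v(X)=\varphi_v(P)+(W\xi)_v$ for $v\in U$. Take $p$ with
$\|W\xi-p\|^2\le\epsilon^2|U|^3$, and let $\tau=r/(4\kappa)\ge L$. The sets $X$
and $Z_p$ agree outside $U$. By \eqref{eq:sign} they also agree at $v\in U$,
unless $|\varphi_v(X)|\le\tau$ or $|(W\xi)_v-p_v|>\tau$. By
Lemma~\ref{lem:ties}, at most $r/4$ vertices are of the first kind. The number
of the second kind is at most
\[
\epsilon^2(3\kappa r)^3/\tau^2=432\,\epsilon^2\kappa^5r\le r/4 .
\]
Hence $|X\sd Z_p|\le r/2$. \qed
\end{proof}

\begin{algorithm}
\caption{$\mathsf{Candidates}(w,\delta,L)$}\label{prc:list}
\begin{algorithmic}[1]
\State $\mathcal Y\gets\{\varnothing\}$
\State $r\gets4\kappa L\cdot2^h$ for the least integer $h\ge0$ that gives
       $r\ge|V|$
\While{$r>4\kappa L$}
  \State $\mathcal Y\gets\bigcup_{Y\in\mathcal Y}\mathsf{Halve}(Y,r)$
  \State $r\gets r/2$
\EndWhile
\For{$Y\in\mathcal Y$ with $|U(Y,r)|\le3\kappa r$}
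  \State output $P(Y,r)\cup S$ for every $S\subseteq U(Y,r)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:list}
On an input of size $n$ with $w$ $\delta$-rich, Procedure~\ref{prc:list} runs
in time $2^{O(L/\delta^2)}n^{\poly(1/\delta)}$ and its output includes every
$L$-optimal set.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:halve}(b), every $L$-optimal set stays within distance $r$ of
some member of $\mathcal Y$. By Lemma~\ref{lem:halve}(a), it is then output in
the last loop. There are at most $\log_2n$ rounds, and each multiplies
$|\mathcal Y|$ by at most $2^{\poly(1/\delta)}$. The last loop outputs at most
$2^{12\kappa^2L}$ sets for each $Y$. \qed
\end{proof}

\section{Solving Games with Few Links}\label{sec:solve}
The weights of a whole DG need not be rich, since most pairs may be irrelevant.
However, a large optimal coalition lies in a region where they are. We write
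$N[I]$ for a vertex set $I$ together with all its neighbours.

\begin{lemma}\label{lem:local}
Let $G$ have no induced star $K_{1,t+1}$. Suppose that every vertex of a
nonempty set $X$ has at least $\pi|X|$ neighbours in $X$, where $\pi>0$. Then
$X\subseteq N[I]$ for some set $I$ of at most $t/\pi$ vertices.
\end{lemma}
\begin{proof}
Let $I$ be a maximal independent subset of $X$, so that $X\subseteq N[I]$. Each
vertex has at most $t$ neighbours in $I$. Counting the edges between $I$ and
$X\setminus I$ gives $|I|\cdot\pi|X|\le t|X|$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that all but at most $s$ requirements of $\A$ are $\Delta$-plain, where
$s\ge2$. For any tradeoff matrix, a solution whose first coalition has maximum
utility can be computed deterministically in time
\[
\bigl(2^{s^2\log s}\,n\bigr)^{\poly(\Delta)},
\]
where $n$ is the input size.
\end{theorem}
\begin{proof}
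It suffices to find a top coalition of a given nonempty $R'\subseteq\R$. Let
$V$ be the set of $\Delta$-plain requirements in $R'$, let $E=R'\setminus V$,
and let $G$ be the graph of relevant pairs in $V$. The holders of a link form a
clique, so every closed neighbourhood in $G$ is a union of at most $\Delta$
cliques. In particular $G$ has no induced $K_{1,\Delta+1}$.

Put $M=\max\{1,\Lambda\}$, so that $|\sigma|\le M$. The {\em profile} of
$X\subseteq V$ is the vector $(\rho(q,X))_{q\in E}$. For $Q\subseteq E$, the
definition of utility gives
\begin{equation}\label{eq:split}
\nu(Q\cup X)=\sigma(X)+\Phi_Q(X),
\end{equation}
where $\Phi_Q(X)$ depends on $X$ only through its profile. Adding a vertex to
$X$, or deleting one, affects at most $s$ relevance terms and $s(s-1)$ effect
factors in $\Phi_Q$, each by at most $M$. Hence
\begin{equation}\label{eq:lip}
|\Phi_Q(X)-\Phi_Q(Y)|\le Ms^2|X\sd Y|.
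\end{equation}

Let $Q\cup X$ be a top coalition. Singletons and the empty set have utility
$0$, so it maximises $\nu$ over all subsets of $R'$. We compute a list of
subsets of $V$ that contains some $X'$ with $|X'|=|X|$ and
$\nu(Q\cup X')\ge\nu(Q\cup X)$. Trying every listed set with every subset of
$E$ then yields a top coalition. Let $j=\lceil2+2Ms^2/\Lambda\rceil=O(s^2)$.
The list has one part for each of the following cases.

\medskip\noindent{\em Case 1: $|X|\ge j$.} Let $v\in X$ have $e$ neighbours in
$X$. Deleting $v$ does not raise the utility, so \eqref{eq:split} and
\eqref{eq:lip} give
\[
e-\Lambda(|X|-1-e)\ \ge\ \rho(v,X)\ \ge\ -Ms^2 .
\]
Thus $(1+\Lambda)e\ge\Lambda|X|-\Lambda-Ms^2\ge\Lambda|X|/2$. By
Lemma~\ref{lem:local}, $X\subseteq N[I]$ for some $I$ with
$|I|\le2\Delta(1+\Lambda)/\Lambda$.

Try all $n^{O(\Delta)}$ sets $I$ within this bound. Each $N[I]$ is a union of
$O(\Delta^2)$ cliques. By \eqref{eq:gap} and Lemma~\ref{lem:rich}(a), the
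weights $w=\sigma/M$ on $N[I]$ are $\delta$-rich with $1/\delta=O(\Delta^3)$.
Add the output of $\mathsf{Candidates}(w,\delta,s^2)$ to the list. For the
right $I$, the set $X$ is $s^2$-optimal by \eqref{eq:split} and \eqref{eq:lip}.
So Theorem~\ref{thm:list} shows that $X$ itself is listed, within the stated
time.

\medskip\noindent{\em Case 2: $|X|<j$.} Here exhaustive search would take time
$n^{O(s^2)}$, which is too much. But the maximum utility is now at most
$M(j+s)^2+Ms^2(j+s)=O(s^4)$. By \eqref{eq:gap}, a link held by $k\ge2$ vertices
gives a coalition of utility $\Omega(k^2/\Delta)$. So every link has
$O(\Delta s^2)$ holders in $V$, and $G$ has maximum degree at most an explicit
bound $b=O(\Delta^2s^2)$. If $G$ violates this bound, we skip the case.
Otherwise we enumerate the connected sets of at most $j$ vertices. Each is
traced by a walk of length less than $2j$, so there are at most $n(b+1)^{2j}$.

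There are also few profiles. Fix $q\in E$. For $v\in V$, the value
$\sigma(q,v)$ is determined by the sizes of $d^{-1}(v)$, $f(v)$ and $c(v)$, and
of their intersections with the corresponding sets of $q$. It thus takes at
most $(\Delta+1)^6$ values. Hence the sets of at most $j$ vertices have at most
$(j+1)^{s(\Delta+1)^6}$ profiles.

We combine connected sets by colour-coding. By \cite{AYZ}, one can construct in
time $2^{O(j)}n^{O(1)}$ a family of colourings $V\to\{1,\dots,j\}$ such that
every set of at most $j$ vertices is coloured injectively by one of them. Let
$\sigma^+=\sigma-\lambda$ on pairs; it is nonnegative and vanishes on
non-edges. Fix a colouring, a set $A$ of colours and a profile $\mathbf p$.
Consider the families of injectively coloured connected sets whose colour sets
partition $A$ and whose profiles sum to $\mathbf p$. If there is such a family,
find one that maximises $\sum_C\sigma^+(C)$ over its members $C$, and list its
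union. This is done by dynamic programming over the reachable pairs
$(A,\mathbf p)$, adding one connected set at a time. The counts above keep it
within the stated time.

Take a colouring that is injective on $X$. The components of $G[X]$ form one of
the families considered, with value $\sigma^+(X)$. The set $X'$ listed for the
same $(A,\mathbf p)$ has the size and profile of $X$. Since $\sigma^+\ge0$, it
also has $\sigma^+(X')\ge\sigma^+(X)$. Therefore $\sigma(X')\ge\sigma(X)$, and
\eqref{eq:split} gives $\nu(Q\cup X')\ge\nu(Q\cup X)$. \qed
\end{proof}

\paragraph*{Remark.} Nothing is assumed about the $s$ exceptional requirements.
They may be scenarios, or functional requirements with many links. The output
is $k$-cohesive in the sense of \cite{LW} for all $k$ at once.

\section{Hardness with Many Scenarios or Many Links}\label{sec:hard}
In this section we assume $\lambda\le-\gamma$. This covers the range
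$\lambda<-\gamma$ for which \cite{LW} states that $\DGD$ is NP-hard. We do not
rely on the reduction printed there, whose computation of $\rho$ omits the
penalties between different meta-nodes. Either theorem below implies that
statement.

Both constructions have no dependencies and no derivations. So a relevant pair
$r,r'$ has index $\gamma J(c(r),c(r'))$.

\subsection{Many Scenarios}
\begin{theorem}\label{thm:scenarios}
Let $\lambda\le-\gamma$. Then $\DGD$ is NP-hard for games with two general
scenarios in which every functional requirement is $5$-plain. An algorithm for
these games with running time $2^{o(s^2)}n^{O(1)}$, where $s=|\NR|$, would
solve minimum bisection on $N$-vertex cubic graphs in time $2^{o(N)}$.
\end{theorem}
\begin{proof}
Minimum bisection is NP-hard on cubic graphs \cite{BCLS}. Take such a graph,
with vertex set $B$ and $|B|=N$. We measure utility in units of $\gamma$ and
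put $\ell=\Lambda/\gamma\ge1$. Let $t=\lceil3\ell\sqrt N\rceil$, and let $h$ be
an integer nearest to $\ell N-3t+2$. We may assume that $N$ is large, so that
$h\ge\max\{3t,N/2\}$.

Let $\FR=B\cup K$ with $|K|=h$. There are two general scenarios $P$ and $Q$,
each of size $t$, with $T(P,Q)=1$ and $T(Q,P)=-1$. Thus $|\R|\le2\ell N$. The
constraints are $K\cup P\cup B$, $K\cup P\cup Q$ and the edges of the graph.
The relevance indices are
\[
\begin{array}{c|ccc}
 &\ K\cup P\ &\ Q\ &B\\\hline
K\cup P&1&1/2&1/5\\
Q&1/2&1&-\ell\\
B&1/5&-\ell&\ 1/3\text{ on edges, }1/7\text{ otherwise.}
\end{array}
\]
Let a coalition have $k,p,q,b$ members in $K,P,Q,B$ respectively. Its utility
is $pq\,\Gamma+\nu'$, where $\nu'$ is the sum of $\sigma$ over its pairs that
meet $\FR$, and
\[
\Gamma=\rho_P-|\rho_Q|,\qquad \rho_P=k+p-1+\frac q2+\frac b5,\qquad
\rho_Q=\frac{k+p}2+q-1-\ell b .
\]
Call it {\em balanced} if $(k,p,q,b)=(h,t,t,N/2)$, and mark the values at this
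point by a star. Then $|\rho_Q^*|\le1/4$ by the choice of $h$, and
$\Gamma^*\ge h$.

We claim that every optimal coalition is balanced. Put $x=h-k$, $y=t-p$,
$z=t-q$, $a=b-N/2$ and $\xi=x+|a|\le2h$. Since $a$ is an integer,
$|\rho_Q^*-\ell a|\ge|\rho_Q^*|+|a|/2$. Consequently
\[
|\rho_Q|\ge|\rho_Q^*|+\frac{|a|}2-\frac{x+y}2-z,
\qquad\text{and so}\qquad
\Gamma\le\Gamma^*-\frac\xi4+\frac z2 .
\]
Using $\Gamma^*-\xi/4\ge h/2$, $t^2-pq\ge t(y+z)/2$ and $h\ge3t$, we obtain
\[
t^2\Gamma^*-pq\,\Gamma\ \ge\ \frac{t^2\xi}4+\frac{(t^2-pq)h}2-\frac{t^2z}2
\ \ge\ \frac{t^2}4(\xi+y+z).
\]
The coalition can be made balanced by $\xi+y+z$ insertions and deletions. Each
changes $\nu'$ by at most $\ell|\R|\le2\ell^2N<t^2/4$. This proves the claim.

Let $D$ be balanced, and let $e$ edges of the graph leave $D\cap B$. Then
$D\cap B$ spans $(3N/2-e)/2$ edges. As $1/3-1/7=4/21$, the utility of $D$ is a
constant minus $2e/21$. So the maximum utility determines the bisection width.
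Finally, $s^2=4t^2=O(N)$. \qed
\end{proof}

\subsection{Many Links}
The next theorem shows that, unless $\mathrm{FPT}=\mathrm{W}[1]$, the exponent
of $n$ in Theorem~\ref{thm:main} cannot be made independent of $\Delta$.

\begin{theorem}\label{thm:links}
Let $\lambda\le-\gamma$. For games without scenarios, $\DGD$ is NP-hard, and is
W[1]-hard when parameterised by the largest number of links of a requirement.
\end{theorem}
\begin{proof}
We reduce from multicoloured clique, which is NP-hard and W[1]-hard
\cite{FHRV}. Its input is a graph on $\{1,\dots,N\}$ whose vertices are
coloured with $k\ge3$ colours. It asks for a clique with one vertex of each
colour. We may assume that every two colours are joined by an edge.

\medskip\noindent{\em Step 1: equations.} Put $\ell(v)=16(v+2Nv^2)$ and
$b=96N^3$. For $u\ne v$, the sum $\ell(u)+\ell(v)$ determines $u+v$ and
$u^2+v^2$, and hence $\{u,v\}$. For each colour $i$, take a variable $y_i$
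whose allowed values are the labels $\ell(v)$ of that colour. For $i<j$, take a
variable $y_{ij}$ whose allowed values are the numbers $b-\ell(u)-\ell(v)$ for
the edges $uv$ between these colours, and impose $y_i+y_j+y_{ij}=b$. Give each
of these variables $y$ a partner $\bar y$ with the complementary allowed
values, and impose $y+\bar y=b$.

There are $m=k(k+1)$ variables $y_a$. Their sets $A_a$ of allowed values
consist of multiples of $16$ in $[0,b]$. Every variable occurs in an equation,
and two variables share at most one. The system has an allowed solution exactly
when the clique exists.

\medskip\noindent{\em Step 2: a penalty function.} Let
$\omega_i=\gamma i/(2m+4-i)$. This is the index of two requirements that have
$m+2$ constraints each and share $i\ge1$ of them. Put $\eta=\omega_2-\omega_1$.
Then $m\eta<\gamma\le\Lambda$, and $\omega_3\ge2\eta$ by convexity.

If $y$ lies between consecutive elements $y^-,y^+$ of $A_a$, let
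$\pi_a(y)=(y-y^-)(y^+-y)$. Otherwise let $\pi_a(y)=\dist(y,A_a)$. On the
integers, $\pi_a$ vanishes on $A_a$, is at least $\dist(\cdot,A_a)$, and has
second differences at least $-2$. For $y\in\{0,\dots,b\}^m$, let $r_e(y)$ be
the left side of equation $e$ minus $b$, and define
\[
\Psi(y)=\frac{\omega_1}2\Bigl(\sum_ay_a-\frac{mb}2\Bigr)^2
-\frac{\omega_1+\Lambda}2\sum_er_e(y)^2-\frac\Lambda2\sum_a\pi_a(y_a).
\]
The first bracket is the sum of $r_e$ over the $m/2$ partner equations. By
Cauchy--Schwarz, the first term is at most $(\gamma/8)\sum_er_e^2$. Hence
\[
\Psi(y)\le-\frac\Lambda4\Bigl(\sum_er_e(y)^2+\sum_a\dist(y_a,A_a)\Bigr).
\]
If the clique exists, then $\max\Psi=0$. If not, rounding any $y$ to nearest
allowed values violates some equation by at least $16$. Then some
$\dist(y_a,A_a)$ or some $|r_e(y)|$ is at least $4$, and so
$\max\Psi\le-\Lambda$.

Call two distinct variables {\em joined} if they share no equation. Expanding
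gives
\begin{equation}\label{eq:psi}
\Psi(y)=\Psi(0)+\sum_{a<a'}\sigma_{aa'}\,y_ay_{a'}+\sum_a\psi_a(y_a),
\end{equation}
where $\sigma_{aa'}$ is $\omega_1$ for joined variables and $\lambda$
otherwise, and $\psi_a(0)=0$. The second differences of $\psi_a$ are at most
$\omega_1-(\omega_1+\Lambda)+\Lambda=0$.

\medskip\noindent{\em Step 3: the game.} Let $j_a$ be the number of variables
joined to $y_a$; we have $2\le j_a\le m-2$. The requirements are a set $U_a$ of
size $b$ for each variable, and a set $K=K^+\cup K^-$. Write $U=\bigcup_aU_a$.
The set $K^+$ is partitioned into sets $Z_v$ for $v\in U$ and a nonempty
remainder $Z_0$. Their sizes are chosen below. The constraints are:
\begin{itemize}
\item $U_a\cup U_{a'}$ for each joined pair, and $U_a\cup K^+$ for each $a$;
\item $K$ and $Z_0$;
\item for each $v\in U_a$, the sets $\{v\}\cup Z$, where $Z$ ranges over a
partition of $Z_v$ into $m+1-j_a$ nonempty parts.
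\end{itemize}
Each member of $U\cup K^+$ has exactly $m+2$ constraints, and each member of
$K^-$ has one. The index is $\omega_{j_a+1}$ inside $U_a$, is $\sigma_{aa'}$
between $U_a$ and $U_{a'}$, and is at least $\omega_1$ inside $K$. For $v\in U$,
\[
\rho(v,K)=h_0+\eta|Z_v|,\qquad\text{where }h_0=\omega_1|K^+|-\Lambda|K^-| .
\]

Put $H_a(i)=\psi_a(i)-\omega_{j_a+1}\binom i2$, and let $H$ be the largest of
the numbers $|H_a(i)-H_a(i-1)|$ for $1\le i\le b$. Given $|K^+|$, let $|K^-|$
be least such that $h_0\le-H-(m+3)\eta$. Let $\tilde H_a(i)$ be a point of
$ih_0+\eta\mathbb Z$ nearest to $H_a(i)$, so that $\tilde H_a(0)=0$. For the
$i$th element $v$ of $U_a$, define $|Z_v|$ by
\[
h_0+\eta|Z_v|=\tilde H_a(i)-\tilde H_a(i-1).
\]
This is an integer between $m+2$ and $(2H+\Lambda)/\eta+m+4$. The upper bound
is polynomial in $N$ and does not depend on $|K^+|$. So a sufficiently large
polynomial value of $|K^+|$ leaves room for all the sets $Z_v$ and for $Z_0$.
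We take it large enough that also
\[
\omega_1\binom{\lceil|K|/2\rceil}2>\gamma|U|(|K|+|U|)
\qquad\text{and}\qquad \omega_1|K|/2>\Lambda|U| .
\]

\medskip\noindent{\em Step 4: the optimum.} By the first of these inequalities,
a coalition holding at most half of $K$ is worse than $K$. By the second, any
other coalition gains from adding a missing member of $K$. So every optimal
coalition contains $K$.

The second differences of $\tilde H_a$ are at most $-\omega_3+2\eta\le0$. Thus
$\rho(v,K)$ is non-increasing along $U_a$. Among the coalitions that contain
$K$ and have $y_a$ members in each $U_a$, it is therefore best to take the
first $y_a$. The resulting utility is
\[
\nu(K)+\sum_{a<a'}\sigma_{aa'}\,y_ay_{a'}
+\sum_a\Bigl(\omega_{j_a+1}\binom{y_a}2+\tilde H_a(y_a)\Bigr).
\]
By \eqref{eq:psi}, this differs from $\nu(K)-\Psi(0)+\Psi(y)$ by at most
$m\eta/2<\Lambda/2$. Hence the clique exists if and only if the maximum utility
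reaches the positive threshold $\nu(K)-\Psi(0)-\Lambda/2$. The construction
takes polynomial time, and each requirement has at most $k(k+1)+3$ links. \qed
\end{proof}

\section{Case Study: Optimal Quasi-Cliques}\label{sec:case}
If all relevant pairs have the same index and there are no scenarios, the
utility becomes a known objective in graph mining. For $0<a<1$, an
{\em optimal quasi-clique} of a graph is a vertex set $X$ that maximises
$e(X)-a\binom{|X|}2$, where $e(X)$ counts the edges inside $X$ \cite{TBGGT}.
Here we can dispense with links and keep only the exclusion of a star.

\begin{theorem}\label{thm:quasi}
Fix an integer $t\ge1$ and a rational $a\in(0,1)$. In a graph with no induced
$K_{1,t+1}$, all optimal quasi-cliques can be listed in polynomial time.
\end{theorem}
\begin{proof}
Let $w$ be $1-a$ on edges and $-a$ on non-edges, so that the objective is
$w(X)$. Let $X$ be optimal with $|X|\ge2$. No deletion improves it, so each of
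its vertices has at least $a(|X|-1)\ge a|X|/2$ neighbours in $X$. By
Lemma~\ref{lem:local}, $X\subseteq N[I]$ for some $I$ with $|I|\le2t/a$.

For every $I$ within this bound, $N[I]$ has independence number at most
$2t^2/a$. By Lemma~\ref{lem:rich}(b), $w$ is $\delta$-rich on $N[I]$, with
$\delta$ depending only on $t$ and $a$. Apply Theorem~\ref{thm:list} with $L=1$
to each $N[I]$. Add the sets of size at most one, and keep the best sets. \qed
\end{proof}

The theorem covers claw-free graphs, and unit ball graphs in any fixed
dimension. It is essential that $a$ is fixed. On an $N$-vertex graph with
$a>1-1/N$, the degree bound $a(|X|-1)$ forces every optimal set to be a clique.
Maximum clique is NP-hard on complements of triangle-free graphs \cite{Pol},
and these are claw-free.

\section{Related Work}\label{sec:related}
The game, its solution concept and the existence proof by top coalitions are
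due to Liu and Wei \cite{LW}. Repeatedly removing a best coalition goes back to
the partnerships of Farrell and Scotchmer \cite{FS}. Without scenarios, the
utility is that of the graph games of Deng and Papadimitriou \cite{DP}. We know
of no earlier study of decomposition games by the number of links.

Guessing the fields of an unknown optimum is the basis of the approximation
schemes for dense problems of Arora, Karger and Karpinski \cite{AKK} and of
Frieze and Kannan \cite{FK}. The closest methods to ours are those of Giotis
and Guruswami \cite{GG} and of Karpinski and Schudy \cite{KaSc}. They fix the
vertices whose choice is clear and recurse on the rest. We borrow this pattern,
but their algorithms return approximate optima. Bilu, Daniely, Linial and Saks
\cite{BDLS} solve dense instances of maximum cut exactly, under the promise
that every vertex has a large margin. Theorem~\ref{thm:list} needs no such
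promise and allows exact ties, because Lemma~\ref{lem:ties} derives enough
margins from optimality. That lemma is analogous to the pseudogap arguments of
statistical physics, in which stability limits the density of small local
fields; see \cite{MW}. Colour-coding is due to Alon, Yuster and Zwick
\cite{AYZ}, and labelling vertices so that sums identify edges is a standard
device in parameterised reductions.

Optimal quasi-cliques were introduced by Tsourakakis et al.\ \cite{TBGGT}, who
gave an additive approximation and a local search heuristic. Konar and
Sidiropoulos \cite{KoSi} prove NP-hardness and relate the problem to densest
$k$-subgraph. We are not aware of an earlier exact polynomial algorithm for
claw-free graphs or for unit disk graphs.

\section{Conclusion and Future Work}\label{sec:end}
For fixed constants, a decomposition game with boundedly many scenarios and
boundedly many links per requirement can be solved in polynomial time without
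relaxing cohesion. When $\lambda\le-\gamma$, dropping either bound makes the
maximum utility NP-hard to compute. These lower bounds concern the maximum
utility, and not the task of finding an arbitrary solution.

Our algorithm is not practical as it stands, since its exponent is a polynomial
of high degree in $\Delta$. It would be useful to know whether an exponent
linear in $\Delta$ suffices. It is also open whether the factor $\log s$ in
Theorem~\ref{thm:main} can be removed, and which tradeoff matrices permit a
polynomial algorithm when links are few but scenarios are many.

\begin{thebibliography}{99}
\bibitem{AYZ} Alon, N., Yuster, R., Zwick, U.: Color-coding. J. ACM 42(4),
844--856 (1995)
\bibitem{AKK} Arora, S., Karger, D., Karpinski, M.: Polynomial time
approximation schemes for dense instances of NP-hard problems. In: Proc. STOC
(1995)
\bibitem{BDLS} Bilu, Y., Daniely, A., Linial, N., Saks, M.: On the practically
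interesting instances of MAXCUT. arXiv:1205.4893 (2012)
\bibitem{BCLS} Bui, T.N., Chaudhuri, S., Leighton, F.T., Sipser, M.: Graph
bisection algorithms with good average case behavior. Combinatorica 7(2),
171--191 (1987)
\bibitem{DP} Deng, X., Papadimitriou, C.H.: On the complexity of cooperative
solution concepts. Math. Oper. Res. 19(2), 257--266 (1994)
\bibitem{FS} Farrell, J., Scotchmer, S.: Partnerships. Quart. J. Econ. 103(2),
279--297 (1988)
\bibitem{FHRV} Fellows, M.R., Hermelin, D., Rosamond, F., Vialette, S.: On the
parameterized complexity of multiple-interval graph problems. Theoret. Comput.
Sci. 410(1), 53--61 (2009)
\bibitem{FK} Frieze, A., Kannan, R.: Quick approximation to matrices and
applications. Combinatorica 19(2), 175--220 (1999)
\bibitem{GG} Giotis, I., Guruswami, V.: Correlation clustering with a fixed
number of clusters. Theory of Computing 2, 249--266 (2006)
\bibitem{KaSc} Karpinski, M., Schudy, W.: Linear time approximation schemes for
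the Gale--Berlekamp game and related minimization problems. In: Proc. STOC
(2009). arXiv:0811.3244
\bibitem{KoSi} Konar, A., Sidiropoulos, N.D.: Optimal quasi-clique: hardness,
equivalence with densest-$k$-subgraph, and quasi-partitioned community mining.
In: Proc. AAAI (2024)
\bibitem{LW} Liu, J., Wei, Z.: A game of attribute decomposition for software
architecture design. arXiv:1508.02812 (2015)
\bibitem{MW} M\"uller, M., Wyart, M.: Marginal stability in structural, spin,
and electron glasses. Annu. Rev. Condens. Matter Phys. 6, 177--200 (2015)
\bibitem{Pol} Poljak, S.: A note on stable sets and colorings of graphs.
Comment. Math. Univ. Carolinae 15, 307--309 (1974)
\bibitem{TBGGT} Tsourakakis, C., Bonchi, F., Gionis, A., Gullo, F., Tsiarli,
M.: Denser than the densest subgraph: extracting optimal quasi-cliques with
quality guarantees. In: Proc. KDD, pp. 104--112 (2013)
\end{thebibliography}

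\end{document}
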